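# Knockoffs Can Rescue the Lasso When No Resampling Rate Can: Correlated Gaussian Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability selection (SS) and the derandomized knockoff (dKO) select variables by aggregating randomized lasso fits. For independent Gaussian variables, Takahashi's replica analysis indicates that SS can overtake dKO when the resampling rate is raised, and leaves open whether this survives correlation. We prove that changing only the correlation matrix can reverse the comparison completely. Let $\alpha$ be the ratio of the data size to the dimension $N$, and let the signal density $\rho$ be small. For $C\rho\log(1/\rho)\le\alpha\le c$ and small noise, we construct designs on which dKO with semidefinite-program knockoffs is almost perfect, while every procedure built from lasso fits on reweighted data is almost powerless. The design either repeats a fixed block, in which case up to $c/\alpha$ fits are covered, or has condition number $O(N^3)$ and noise variance $O(N^{-2})$, in which case any number of fits is covered. A second ill-conditioned example, with a specially chosen signal, covers every $\alpha<1$ and also maximum-entropy knockoffs. No such separation exists for $\alpha>1$.

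## 1. Introduction

In variable selection, one observes a response together with many candidate explanatory variables and tries to name those on which the response depends. An answer is judged by its true positive rate (TPR) and its false discovery rate (FDR). When the dimension $N$ is comparable to the data size $M$, a common strategy is to run a randomized lasso many times and keep the variables chosen most often. SS [1, 2] randomizes by resampling the data. The dKO [3] randomizes by appending artificial variables called knockoffs [4, 5].

Takahashi [6] compared the two methods for independent Gaussian variables in the limit $M/N\to\alpha$. In that picture both methods pay for their randomness: resampling loses distinct data points, and knockoffs double the dimension. The first cost shrinks as the resampling rate $\mu_B$ grows, and SS with $\mu_B=2$ was found to beat dKO at low noise. The paper ends by warning that this advantage may be due to independence.

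Correlation is known to harm both methods. It can make the lasso select irrelevant variables persistently [1, 7], although thresholding [8] or jittering the design [9] can repair this. It can split the votes of SS among similar variables [10], and it can reduce the power of knockoffs [11–13]. These results do not show that dKO can succeed where every tuning of SS fails. There is also an obstacle to such an example. If $\ell_1$ minimization reconstructs the signal exactly with knockoff columns, then it does so without them.

In this paper, we show that knockoffs can nevertheless be indispensable to the lasso. We keep the linear model and the Gauss–Bernoulli signal of [6], and all variables keep equal variances. In our designs, at small noise, dKO needs only $M=O(\rho N\log(1/\rho))$ observations. In the ill-conditioned version, SS fails at every resampling rate, regularization parameter and threshold even with $M=cN$, where $c$ does not depend on $\rho$. So does any other procedure that sees the design only through lasso fits and the columns they select. To our knowledge, no separation of this kind was known.

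The mechanism has two parts.

- A small share of the relevant variables is almost never selected by the lasso. Their contribution acts as noise, which resampling cannot remove and which hides the other relevant variables.
- The knockoffs of certain other variables carry exactly this noise, so the augmented lasso can subtract it.

The use of nearly parallel columns with cancelling coefficients to defeat the lasso is familiar; see [14, 15]. Kelner et al. [15] also repair the lasso by adding features designed for that purpose. Here the added features are the standard knockoffs, and the lower bound covers adaptive ensembles under an iid signal.

The rest of the paper is arranged as follows. Sec. 2 formulates the problem, and Sec. 3 constructs the design. Sec. 4 analyzes the two methods, and Sec. 5 compares them. Sec. 6 discusses the limits of the results. The second example is treated in the Appendix.

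### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $x_\pm=\max(\pm x,0)$, and $\triangle$ for the symmetric difference. "Whp" means with probability tending to one as $N\to\infty$ with $M/N\to\alpha$. For block designs, $N$ runs through the multiples of a fixed integer.

## 2. Setup

### 2.1 Data generation process

The data $D=(X,y)$ follow
$$y=Xw_0+\xi_0,\qquad \xi_0\sim\mathcal N(0,\Delta I_M).$$
The rows of $X\in\mathbb R^{M\times N}$ are iid $\mathcal N(0,\Sigma/N)$, where $\Sigma$ is positive definite with unit diagonal. Except in Theorem 2, the entries of $w_0$ are iid from $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. The objects $X$, $w_0$ and $\xi_0$ are independent. The model of [6] is the case $\Sigma=I$.

Let $\mathcal S$ be the support of $w_0$, and put $k=\rho N$. We score an estimate $\hat{\mathcal S}$ by
$$F=\frac{2|\hat{\mathcal S}\cap\mathcal S|}{|\hat{\mathcal S}|+|\mathcal S|}=1-\frac{|\hat{\mathcal S}\triangle\mathcal S|}{|\hat{\mathcal S}|+|\mathcal S|},$$
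the harmonic mean of TPR and $1-\mathrm{FDR}$. If $F\ge1-\varepsilon$, then $\mathrm{TPR}\ge1-2\varepsilon$ and $\mathrm{FDR}\le2\varepsilon$. If $F\le\varepsilon$, then $\mathrm{TPR}\le\varepsilon$ or $\mathrm{FDR}\ge1-\varepsilon$.

### 2.2 Algorithms

A *fit* with weights $c_1,\dots,c_M\ge0$ and parameter $\lambda>0$ is
$$\hat w=\arg\min_w\ \frac12\sum_{\mu=1}^M c_\mu\,(y-Xw)_\mu^2+\lambda\|w\|_1 .$$
Here and below, ties are broken by least Euclidean norm. In SS, $c_\mu$ counts the occurrences of point $\mu$ in a bootstrap sample of size $\mu_BM$. SS returns the variables whose probability of being nonzero, given $D$, exceeds $\Pi_{\rm th}$. Our lower bound applies to a much larger class.

**Definition.** A *lasso ensemble with $B$ fits* is a possibly randomized procedure that knows $y$ and the model parameters. In each of $B$ rounds it chooses weights and $\lambda$, using everything it has seen. It then receives the fit and the full columns of $X$ in the support of that fit. Finally it outputs a set $\hat{\mathcal S}$.

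SS with exact selection probabilities is a lasso ensemble, because there are finitely many bootstrap samples. Other members are complementary pairs SS [2], the Bolasso [16], the cross-validated and thresholded lasso, and data splitting followed by least squares on the selected columns [17].

For dKO, choose $s\in[0,\infty)^N$ with $\operatorname{diag}(s)\preceq2\Sigma$. The knockoff matrix $\tilde X$ is drawn given $X$, independently of $(w_0,\xi_0)$, so that the rows of $[X,\tilde X]$ are iid centered Gaussian with covariance
$$\frac1N\begin{pmatrix}\Sigma&\Sigma-\operatorname{diag}(s)\\ \Sigma-\operatorname{diag}(s)&\Sigma\end{pmatrix}.$$
The semidefinite-program (SDP) knockoffs [4, 5] maximize $\sum_js_j$ subject to $s_j\le1$. The maximum-entropy (ME) knockoffs [13, 18] maximize the determinant of this covariance. For $\Sigma=I$, both are the knockoffs of [6]. Let
$$\hat\theta=(\hat w,\hat{\tilde w})=\arg\min_\theta\ \tfrac12\|y-[X,\tilde X]\theta\|^2+\lambda\|\theta\|_1,\qquad Z_j=|\hat w_j|-|\hat{\tilde w}_j| .$$
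A single run selects $\hat{\mathcal S}_{\rm KO}=\{j:Z_j>Z_{\rm th}\}$, and dKO selects $\hat{\mathcal S}_{\rm dKO}=\{j:\mathbb P(j\in\hat{\mathcal S}_{\rm KO}\mid D)>\Pi_{\rm th}\}$. Considering each variable separately gives
$$|\hat{\mathcal S}_{\rm dKO}\triangle\mathcal S|\le\frac{\mathbb E\big[\,|\hat{\mathcal S}_{\rm KO}\triangle\mathcal S|\ \big|\ D,w_0\big]}{\min(\Pi_{\rm th},1-\Pi_{\rm th})}.\tag{1}$$

## 3. Latent Construction

### 3.1 The design and its knockoffs

Fix $\varepsilon\in(0,1/2)$ and set
$$K=\lceil15/\varepsilon^2\rceil,\qquad \eta=10^{-4}K^{-2},\qquad c=\eta^2/(16K^2).$$
Throughout Secs. 3 and 4 we assume
$$\rho\le c,\qquad C\rho\log(1/\rho)\le\alpha\le c,\tag{2}$$
where $C$ is a sufficiently large constant depending on $\varepsilon$. In particular, $k\le M\le N$ for large $N$.

The variables form $m$ blocks. Each block has $L$ cells and each cell has $K+4$ variables, so $N=(K+4)Lm$. We treat two regimes together:

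- **(a)** $L$ is a sufficiently large constant depending on $(\varepsilon,\rho)$, and $m\to\infty$.
- **(b)** $m=1$ and $L\to\infty$.

In both we may assume $L\ge8K/\rho$, so that $m\le k/(8K)$. Put
$$\kappa=\tfrac15\sqrt{\rho/L},\qquad \sigma=\frac{\kappa^2\sqrt\rho}{24K},\qquad \Delta_0=\tfrac14\eta^2\sigma^2\rho .$$

Take independent $\mathcal N(0,I_M/N)$ vectors: $f_b$ for each block $b$, and $p_i,q_{i1},\dots,q_{iK},z_i,\tilde z_i,z_i',\tilde z_i'$ for each cell $i$. They are the columns of a latent matrix $G$, which has at most $2N$ columns. Cell $i$ of block $b$ consists of the following variables.

| Type | Column of $X$ | Knockoff | $s_j$ |
|---|---|---|---|
| ordinary ($K$ of them) | $\sqrt{1-\sigma^2}\,p_i+\sigma q_{ij}$ | $\sqrt{1-\sigma^2}\,p_i-\sigma q_{ij}$ | $2\sigma^2$ |
| proxy (two of them) | $z_i,\ z_i'$ | $\tilde z_i,\ \tilde z_i'$ | $1$ |
| shield | $a_i=\sqrt{1-2\kappa^2}\,f_b+\kappa(z_i+\tilde z_i)$ | $a_i$ | $0$ |
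| hidden | $h_i=\sqrt{1-2\kappa^4}\,f_b+\kappa^2(z_i'+\tilde z_i')$ | $h_i$ | $0$ |

The matrix $\Sigma$ has unit diagonal. Discarding the contributions of $p_i$ and $f_b$ shows that its least eigenvalue is at least a constant multiple of $\sigma^2$. In regime (a), $\Sigma$ repeats a fixed block. In regime (b), its condition number is $O(N^3)$ and $\Delta_0$ is of order $N^{-2}$.

**Lemma 1.** *The table gives the unique SDP knockoffs for $\Sigma$.*

*Proof.* Swapping a variable with its knockoff either negates one $q_{ij}$, or exchanges two latent columns that enter all other variables only through their sum, or does nothing. The joint law is unchanged, so the listed $s$ is feasible.

Now let $s$ be any feasible vector. Testing $\operatorname{diag}(s)\preceq2\Sigma$ on the difference of two ordinary variables in a cell gives $s_j+s_{j'}\le4\sigma^2$. For two cells $i,\ell$ in one block, test it on
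$$2z_i-2z_\ell-(a_i-a_\ell)/\kappa=(z_i-\tilde z_i)-(z_\ell-\tilde z_\ell).$$
This gives $s_{z_i}+s_{z_\ell}+(s_{a_i}+s_{a_\ell})/(4\kappa^2)\le2$. The same holds for $(z',h)$ with $\kappa^2$ in place of $\kappa$. Sum these inequalities over all pairs. Since $K\ge3$, $4\kappa^2<1$ and $s_j\le1$, the listed vector is the only maximizer of $\sum_js_j$. ∎

### 3.2 Typical signals and matrices

Let $\mathcal S_1$ be the set of ordinary variables that are the only relevant ordinary variable in their cell. By the law of large numbers, $|\mathcal S|/k\to1$ and $|\mathcal S_1|/k\to\frac K{K+4}(1-\rho)^{K-1}$. Whp,
$$\|w_0\|_1\le k,\quad \|w_0\|^2\le2k,\quad |\mathcal S\setminus\mathcal S_1|\le\frac{5k}K,\quad \#\Big\{j\in\mathcal S:|w_{0,j}|\le\frac2K\Big\}\le\frac{2k}K.\tag{3}$$
For large $L$, whp at least three quarters of the blocks satisfy $\sum_{i\in b}w_{0,h_i}^2\ge\rho L/2$. Then
$$\sum_{b\notin T}\sum_{i\in b}w_{0,h_i}^2\ge\frac{\rho Lm}8\ge\frac k{16K}\quad\text{for every set $T$ of at most $m/2$ blocks.}\tag{4}$$

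We use two standard facts about an $M\times N'$ matrix $G$ with iid $\mathcal N(0,1/N)$ entries and $N'\le2N$ [19, Chap. 9].

First, whp its singular values lie between $|\sqrt{N'}-\sqrt M|/\sqrt N-o(1)$ and $(\sqrt{N'}+\sqrt M)/\sqrt N+o(1)$. In particular, $\|G\|\le3$.

Second, there is an absolute constant $C_0$ such that, if $M\ge C_0k'\log(eN'/k')$, then whp $\frac12\|v\|\le\|Gv\|/\sqrt\alpha\le\frac32\|v\|$ for all $k'$-sparse $v$. Split an arbitrary $v$ into pieces of $k'$ entries, in decreasing order of magnitude. The norms of all pieces after the first sum to at most $\|v\|_1/\sqrt{k'}$. Hence
$$\|v\|\le\frac{2\|Gv\|}{\sqrt\alpha}+\frac{4\|v\|_1}{\sqrt{k'}}\qquad\text{for all }v.\tag{5}$$
We choose $C$ in (2) so that (5) holds whp with $k'=\lceil k/\eta^2\rceil$.

## 4. Effective-noise Picture

### 4.1 SS and other lasso ensembles

We first show that the shields keep the hidden variables out of the fits. Say that a vector $r\ne0$ *touches* block $b$ if some hidden column of $b$ satisfies
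$$|h_i\cdot r|\ge(1-\kappa^2)\|X^\top r\|_\infty .$$
For any fit, the weighted residual $r_\mu=c_\mu(y-X\hat w)_\mu$ satisfies $\|X^\top r\|_\infty\le\lambda$, with equality at every selected column. So a fit can select a hidden variable only in a block that its weighted residual touches.

**Lemma 2.** *Whp, every $r\neq0$ touches fewer than $400M/L$ blocks.*

*Proof.* Let $t=\lceil400M/L\rceil$ and $d=tL\ge400M$. For independent standard Gaussian vectors $g_1,\dots,g_d\in\mathbb R^M$, put
$$\Phi=\inf_{\|r\|=1}\frac1d\sum_{\ell=1}^d(g_\ell\cdot r)_+ .$$
Symmetrization and the contraction principle [20, Chap. 11] give $\mathbb E\Phi\ge(2\pi)^{-1/2}-2\sqrt{M/d}\ge0.29$. The function $\Phi$ is $d^{-1/2}$-Lipschitz, so Gaussian concentration gives $\mathbb P(\Phi<0.19)\le e^{-d/200}\le e^{-2M}$.

There are at most $3^m\le3^M$ ways to choose a set $T$ of $t$ blocks together with signs $\varsigma_b$. Hence whp, for all these choices and all unit vectors $r$,
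$$\frac1{tL}\sum_{b\in T}\sum_{\ell\in b}\big(\varsigma_b(z_\ell+\tilde z_\ell)\cdot r\big)_+\ge0.19\sqrt{2/N}>\frac{0.26}{\sqrt N}.\tag{6}$$

Suppose that a unit vector $r$ touches $t$ blocks. In each of them, let $\varsigma_b$ be the sign of $f_b\cdot r$, and let $h_i$ be a hidden column witnessing the touch. For every cell $\ell$ of that block,
$$(1-2\kappa^2)|f_b\cdot r|+\kappa\varsigma_b(z_\ell+\tilde z_\ell)\cdot r\le\varsigma_b\,a_\ell\cdot r\le(1+2\kappa^2)\,|h_i\cdot r| .$$
Substituting the definition of $h_i$ yields
$$\big(\varsigma_b(z_\ell+\tilde z_\ell)\cdot r\big)_+\le4\kappa\big(|f_b\cdot r|+|z_i'\cdot r|+|\tilde z_i'\cdot r|\big).$$
By the Cauchy–Schwarz inequality, the left side of (6) is therefore at most $4\kappa\sqrt{3/t}\,\|G\|\le21\kappa/\sqrt t$. Since $t\ge400\rho N/L$, this is at most $0.21/\sqrt N$, a contradiction. ∎

**Proposition 1.** *Let $\Delta\ge0$. Consider a lasso ensemble with $B\le c/\alpha$ fits in regime (a), or with any number of fits in regime (b). Outside one event of probability $o(1)$, which does not depend on the ensemble, the probability that $F>\varepsilon$ is at most $e^{-k/(8K)}$.*

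*Proof.* **Step 1: deleting the hidden columns.** By Lemma 2, the fits together touch at most $m/2$ blocks. In regime (a), this holds because $400BM/L\le m/2$ for large $N$. In regime (b), $400M/L<1$, so no block is touched.

For a fixed set $T$ of at most $m/2$ blocks, run the ensemble with the hidden columns outside $T$ deleted, using the same internal randomness. Call the output $\hat{\mathcal S}_T$. A fit that vanishes on the deleted columns is also the least-norm minimizer of the reduced problem. By induction over the rounds, $\hat{\mathcal S}=\hat{\mathcal S}_T$ when $T$ is the set of touched blocks. It suffices to bound each $\hat{\mathcal S}_T$ and take a union over at most $2^m$ sets.

**Step 2: the effective noise.** Generate $w_0$ by drawing a vector $w^\circ$ from the prior and applying an independent uniform cyclic shift to the $K$ ordinary coefficients of each cell. This preserves the prior.

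Fix $T$. Condition on $w^\circ$, on $\xi_0$, on the internal randomness, and on all latent columns except the $\tilde z_i'$ outside $T$. The reduced design is now fixed, so $\hat{\mathcal S}_T$ is a function of $y$. Let $Q$ be the matrix of the columns $q_{ij}$, and let $w_{\rm ord}$ be the ordinary part of $w_0$. Cell sums are invariant under the shifts, so
$$y=y^\circ+\sigma Qw_{\rm ord}+\xi_T,\qquad \xi_T=\kappa^2\sum_{b\notin T}\sum_{i\in b}w_{0,h_i}\tilde z_i',\tag{7}$$
where $y^\circ$ is fixed. The vector $\xi_T\sim\mathcal N(0,\tau^2I_M)$ is independent of the shifts.

The events (3), (4) and $\|Q\|\le3$ are determined by the conditioning, and we assume that they hold. Then $\tau^2\ge\kappa^4\rho/(16K)$.

Let $\mathbb P_0$ be the joint law of the shifts and $y$ when the middle term of (7) is dropped. The second moment of the likelihood ratio $d\mathbb P/d\mathbb P_0$ under $\mathbb P_0$ is
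$$\mathbb E\exp\big(\sigma^2\|Qw_{\rm ord}\|^2/\tau^2\big)\le\exp(18\sigma^2k/\tau^2)\le e^{k/(2K)} .$$

**Step 3: counting correct guesses.** Under $\mathbb P_0$, the set $\hat{\mathcal S}_T$ is independent of the shifts. Given this set, $Y=|\hat{\mathcal S}_T\cap\mathcal S_1|$ is a sum of independent Bernoulli variables whose means total at most $|\hat{\mathcal S}_T|/K$. Thus $\mathbb E_0\exp(Y-2|\hat{\mathcal S}_T|/K)\le1$. Markov's inequality and the Cauchy–Schwarz inequality give
$$\mathbb P\Big(Y\ge\frac{2|\hat{\mathcal S}_T|+k}K\Big)\le\big(e^{-k/K}e^{k/(2K)}\big)^{1/2}=e^{-k/(4K)} .$$
The union over $T$ costs a factor $2^m\le e^{k/(8K)}$. Outside these events, (3) gives $|\hat{\mathcal S}\cap\mathcal S|\le(2|\hat{\mathcal S}|+6k)/K$. Since $|\mathcal S|/k\to1$, we obtain $F\le14/K\le\varepsilon$. ∎

### 4.2 dKO

The noise $\xi_T$ is a sparse combination of the columns $\tilde z_i'$, and these columns are knockoffs. We now show that the augmented lasso uses them to remove the noise.

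Write $[X,\tilde X]=G\Gamma$. For a latent coefficient vector $u$, let $u_p$, $u_q$, $u_z$ and $u_f$ be its parts, where $u_z$ covers all four $z$-type columns. Define the seminorm
$$\|u\|_*=\frac{\|u_p\|_1}{\sqrt{1-\sigma^2}}+\|u_z\|_1+\frac{1-2\kappa}{\sqrt{1-2\kappa^2}}\,\|u_f\|_1 .$$
Its three weights lie in $[1/2,2]$. The columns of $\Gamma$ for ordinary variables, proxies, shields and their knockoffs have seminorm exactly $1$. Those for hidden variables have seminorm at most $1-2\kappa+4\kappa^2\le1$. Hence
$$\|\Gamma\theta\|_*\le\|\theta\|_1\qquad\text{for all }\theta.\tag{8}$$

**Lemma 3.** *Let $\Delta\le\Delta_0$. There is a vector $\theta^*$, determined by $w_0$, such that whp $u^*=\Gamma\theta^*$ has the following properties.*

1. *$\|\theta^*\|_1=\|u^*\|_*\le k$.*
2. *The support $J$ of $(u_p^*,u_z^*,u_f^*)$ has at most $3k$ elements.*
3. *The residual $\xi=y-Gu^*$ satisfies $\|\xi\|^2\le\eta^2\alpha\sigma^2k$.*

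*Proof.* Let $u^0=\Gamma(w_0,0)$, and let $A_b$ be its coefficient on $f_b$. Put
$$P_b^\pm=\sum_{i\in b}(w_{0,a_i})_\pm\,\mathbf 1(w_{0,z_i}=0).$$
Call $b$ *good* if $|A_b|\le\frac12\min(P_b^+,P_b^-)$. The sum $A_b$ is centered, while $P_b^\pm$ have means proportional to $L$. By Chernoff bounds, the probability that a block is bad is exponentially small in $L$.

Define $\theta^*$ as follows, with all unmentioned entries equal to zero.

- In a cell with at most one relevant ordinary variable, keep the ordinary coefficients of $w_0$. In any other cell, put their sum on the first ordinary variable.
- In a good block, set $\theta^*_{a_i}=\beta_bw_{0,a_i}$ for the cells with $w_{0,z_i}=0$ and $w_{0,a_i}A_b>0$. Choose $\beta_b\in[0,1]$ so that the coefficient of $f_b$ equals $A_b$, which is possible because the block is good.
- Choose the coefficients of the proxies and their knockoffs so that $u_z^*=u_z^0$.

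In a cell whose shield is used, $z_i$ and $\tilde z_i$ both receive $\kappa(1-\beta_b)w_{0,a_i}$, which does not oppose the shield's contribution. So only columns of seminorm $1$ are used, and no latent coordinate receives contributions of opposite signs. This gives equality in (8).

Outside the $q$ coordinates, $u^*$ equals $u^0$, except that it vanishes on $f_b$ for bad $b$. Therefore $\|u^*\|_*\le\|u^0\|_*\le\|w_0\|_1\le k$ and $|J|\le2|\mathcal S|+m\le3k$.

It remains to bound $\xi=\xi_0+G(u^0-u^*)$. Given $w_0$, its entries are iid centered Gaussian with variance $\Delta+\|u^0-u^*\|^2/N$.

A cell with several relevant ordinary variables, whose ordinary coefficients form the vector $w$, contributes at most $4K\sigma^2\|w\|^2$ to $\|u_q^0-u_q^*\|^2$. The expected contribution of a cell is thus at most $4K^3\rho^2\sigma^2$. So whp
$$\|u_q^0-u_q^*\|^2/N\le4K^2\rho^2\sigma^2\le\Delta_0 .$$
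In regime (b), whp $u_f^*=u_f^0$. In regime (a), $\mathbb E[A_b^2\mathbf 1(b\text{ is bad})]$ is exponentially small in $L$, while $\Delta_0$ is proportional to $L^{-2}$. So for large $L$, whp $\|u_f^0-u_f^*\|^2/N\le\Delta_0$.

The variance is therefore at most $3\Delta_0$, and whp $\|\xi\|^2\le4\alpha N\Delta_0=\eta^2\alpha\sigma^2k$. ∎

**Proposition 2.** *Let $\Delta\le\Delta_0$, $\lambda=\eta\alpha\sigma$ and $Z_{\rm th}=1/K$. Whp, $|\hat{\mathcal S}_{\rm KO}\triangle\mathcal S|\le13k/K$. For any $\Pi_{\rm th}\in[\varepsilon,1-\varepsilon]$, dKO has $F\ge1-\varepsilon$ whp.*

*Proof.* **Step 1: the latent error.** Let $v=\Gamma(\hat\theta-\theta^*)$ and $W=\|\hat\theta\|_1-\|\Gamma\hat\theta\|_*\ge0$. Define $R$ by $\|v\|=R\sigma\sqrt k$. Comparing the cost at $\hat\theta$ and at $\theta^*$ gives
$$\tfrac14\|Gv\|^2+\lambda\big(\|\hat\theta\|_1-\|\theta^*\|_1\big)\le\|\xi\|^2 .$$
By Lemma 3,
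$$\|\hat\theta\|_1-\|\theta^*\|_1=W+\|u^*+v\|_*-\|u^*\|_*\ge W+\|v\|_*-2\|v_J\|_*,$$
and $2\|v_J\|_*\le7\sqrt k\,\|v\|$. It follows that
$$\|Gv\|^2\le4\alpha\sigma^2k(\eta^2+7\eta R),\qquad W+\|v\|_*\le\sigma k(\eta+7R).\tag{9}$$
The $q$ coordinates satisfy $\|v_q\|_1\le\sigma(\|\hat\theta\|_1+\|\theta^*\|_1)\le\sigma(2k+W+\|v\|_*)$. Hence
$$\|v\|_1\le3(W+\|v\|_*)+2\sigma k\le\sigma k(2+3\eta+21R).$$
Inserting these bounds into (5), we find
$$R\le4\sqrt{\eta^2+7\eta R}+4\eta(2+3\eta+21R)\le\big(116\eta+\tfrac R4\big)+\big(9\eta+\tfrac R4\big).$$
So $R\le250\eta$, and (9) gives $W\le1751\eta k$.

**Step 2: false positives.** Call a coordinate of $v$ *large* if its absolute value is at least $\sigma/(2K)$. There are at most $4K^2R^2k$ large coordinates.

Shields and hidden variables coincide with their knockoffs, so the least-norm solution gives them $Z_j=0$. For the other variables we use $Z_j\le|\hat w_j-\hat{\tilde w}_j|$. For an ordinary variable with $\theta_j^*=0$, the right side is the absolute value of its $q$ coordinate of $v$, divided by $\sigma$. For an irrelevant proxy $z$, it is $|v_z-v_{\tilde z}|$. In both cases, a false positive requires a large coordinate of its own. At most $|\mathcal S\setminus\mathcal S_1|$ irrelevant ordinary variables have $\theta_j^*\ne0$.

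**Step 3: false negatives.** Consider the $2K$ fitted coefficients of the ordinary variables of cell $i$ and their knockoffs. Let $W_i$ be their $\ell_1$ norm minus the absolute value of their sum. Applying (8) to the remaining coefficients shows that $\sum_iW_i\le W$.

Let $j\in\mathcal S_1$ lie in cell $i$, with $w_{0,j}>2/K$; the negative case is symmetric. Suppose that $W_i<1/(2K)$, and that neither $v_{p_i}$ nor the $q$ coordinate of $j$ is large. The sum of the $2K$ coefficients is $w_{0,j}+v_{p_i}/\sqrt{1-\sigma^2}>0$. So $W_i$ is twice the sum of their negative parts, and
$$Z_j\ge(\hat w_j-\hat{\tilde w}_j)-2(\hat{\tilde w}_j)_-\ge w_{0,j}-\frac1{2K}-W_i>\frac1K .$$
At most $2KW$ cells have $W_i\ge1/(2K)$. Using (3), we conclude that
$$|\hat{\mathcal S}_{\rm KO}\triangle\mathcal S|\le2|\mathcal S\setminus\mathcal S_1|+\frac{2k}K+4K^2R^2k+2KW\le\frac{13k}K .$$

**Step 4: derandomization.** The conditional probability, given $(D,w_0)$, that this bound fails tends to zero in probability. The error never exceeds $N=k/\rho$. So (1) gives $|\hat{\mathcal S}_{\rm dKO}\triangle\mathcal S|\le14k/(K\varepsilon)$ whp. Hence $1-F\le15/(K\varepsilon)\le\varepsilon$ whp. ∎

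## 5. Performance Comparison

Lemma 1 and Propositions 1 and 2 prove our main result.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are $c,C>0$ with the following property. Let the signal be Gauss–Bernoulli with density $0<\rho\le c$, and let $C\rho\log(1/\rho)\le\alpha\le c$.*

*(a) There are a fixed correlation matrix $\Sigma_0$ and a constant $\Delta_0>0$, depending only on $(\varepsilon,\rho)$, such that the following hold for $\Sigma=I\otimes\Sigma_0$ and $0\le\Delta\le\Delta_0$.*

- *With SDP knockoffs, suitable $\lambda$ and $Z_{\rm th}$, and any $\Pi_{\rm th}\in[\varepsilon,1-\varepsilon]$, dKO has $F\ge1-\varepsilon$ whp.*
- *Every lasso ensemble with at most $c/\alpha$ fits has $F\le\varepsilon$ whp.*

*(b) There are correlation matrices $\Sigma_N$ with condition number $O(N^3)$, and noise levels $\Delta_0$ of order $N^{-2}$, for which both conclusions hold with no limit on the number of fits.*

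Part (b) covers SS exactly as defined in [6], at every resampling rate. The design does not depend on $\alpha$. So on one design, dKO succeeds at $\alpha=C\rho\log(1/\rho)$ while SS still fails at $\alpha=c$. The ratio of these data sizes diverges as $\rho\to0$.

Hindsight does not help SS. The bound in Proposition 1 is exponential, so it holds simultaneously for any prescribed family of $e^{o(N)}$ ensembles. An oracle that knows $w_0$ may therefore choose $(\mu_B,\lambda)$ from a subexponential grid. It may also choose any $\Pi_{\rm th}$, since thresholding returns one of the $N+1$ initial segments of a ranking.

Part (a) also holds if the ensemble rescales the columns to unit sample norm before resampling. The column norms agree up to a factor $1+o(1)$, and the factor $1-\kappa^2$ in the definition of touching absorbs this.

Theorem 1 requires small $\alpha$ and uses knockoffs whose joint covariance is singular. Both restrictions can be removed if the signal may be chosen together with the design.

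**Theorem 2.** *Let $\alpha\in(0,1)$ and $\varepsilon>0$. There are correlation matrices $\Sigma_N$, a law for $w_0$, and a constant $\Delta_0>0$ such that the following hold for $0\le\Delta\le\Delta_0$.*

- *With either SDP or ME knockoffs, suitable constants $\lambda$ and $Z_{\rm th}$, and $\Pi_{\rm th}=1/2$, dKO has $\liminf\mathbb EF\ge1-\varepsilon$.*
- *Every lasso ensemble, with any number of fits, has $\limsup\mathbb EF\le\varepsilon$.*

*Here $\Sigma_N$ is ill-conditioned, two entries of $w_0$ grow polynomially in $N$, and the other entries lie in $\{0,\pm1\}$.*

The proof is in the Appendix.

The theorem cannot be extended to any $\alpha>1$, whatever the design and the signal. In that range $X$ has full column rank, and the unweighted fit tends to the least squares estimate as $\lambda\to0$. If $\Delta=0$, thresholding one fit with sufficiently small $\lambda$ recovers $\mathcal S$ whp. If $\Delta>0$, one such fit selects every column whp, after which a lasso ensemble can run dKO itself.

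## 6. Summary and Discussion

We showed that the advantage of oversampled SS found in [6] does not extend to all correlated Gaussian designs, even approximately. For independent variables, knockoffs carry no information about the response. Under correlation they are still conditionally independent of the response given the whole design, but they can be informative given the part of the design that the lasso selects. Reweighting the data points cannot supply this information.

The example also shows that the perfect reconstruction limit can be a poor guide to power. In Theorem 1, dKO does not find the relevant hidden variables. It succeeds because the knockoffs absorb their contribution.

These are worst-case constructions, and the constants are far from practical values. The lower bound does not cover the debiased lasso or the randomized lasso, which use the unselected columns or unequal penalties. We make no claim for knockoffs other than those named in the theorems, or for dKO tuned by prediction error. We have also not proved that a fixed repeated block can defeat SS with exact selection probabilities at every tuning. Settling this may require a correlated version of the single-body description in [6].

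## Appendix: Proof of Theorem 2

**Construction.** Let $n=\lfloor(1-\alpha)N/2\rfloor$, $L=N-n-3$ and $\kappa=N^{-2}$. Take independent $\mathcal N(0,I_M/N)$ vectors $x_1,\dots,x_n,f,z,e,g_1,\dots,g_L$, and let $\bar g$ be the average of the $g_\ell$. The variables are $x_1,\dots,x_n$, the proxy $z$, and the *cluster*
$$h_\pm=\sqrt{1-2\kappa^4}\,f\pm\kappa^2(z+e),\qquad a_\ell=\gamma f+\kappa(g_\ell-\bar g)+\kappa^2\bar g\quad(\ell\le L).$$
Here $\gamma=1-O(\kappa^2)$ normalizes the variance. The resulting $\Sigma_N$ is invertible.

Let $\rho$ be small, depending on $(\alpha,\varepsilon)$. In this appendix, put
$$k=\rho n,\qquad \Delta_1=\frac{\alpha}{1.8\log(1/\rho)},\qquad \Delta_0=\frac{\Delta_1}{100},\qquad A=\sqrt{N\Delta_1}.$$
The coefficients of the $x_j$ are iid, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise. The coefficients of $h_\pm$ are $\pm A/(2\kappa^2)$, and the rest vanish. Thus
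$$y=\sum_{j\le n}w_{0,j}x_j+A(z+e)+\xi_0,$$
and whp $k/2\le|\mathcal S|\le2k$. Below, $c_\alpha$ and $C_\alpha$ denote positive constants that depend only on $\alpha$.

**Lasso ensembles.** The matrix with columns $g_\ell-\bar g$ has the singular values of a Gaussian $M\times(L-1)$ matrix, and $L/N\to(1+\alpha)/2>\alpha$. So whp, for every unit vector $r$, the vector $((g_\ell-\bar g)\cdot r)_\ell$ has norm at least $c_\alpha$. Its entries sum to zero, so it has entries of both signs with magnitude at least $c_\alpha/(2L)$. Consequently,
$$\max_\ell|a_\ell\cdot r|\ge|f\cdot r|+\frac{c_\alpha\kappa}{2L}-O(\kappa^2)>|h_\pm\cdot r| .$$
No fit selects $h_\pm$. As in Proposition 1, whp the output equals the output $\hat{\mathcal S}'$ obtained with $h_\pm$ deleted. For that procedure, $Ae\sim\mathcal N(0,\Delta_1I_M)$ is independent noise.

If $|\hat{\mathcal S}'|>8k/\varepsilon$, then $F\le\varepsilon/2$. Let $\hat{\mathcal S}''$ be empty in that case, and equal to $\hat{\mathcal S}'$ otherwise.

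Fix $j\le n$, and reveal $\xi_0$ and all other coefficients. Testing $w_{0,j}=0$ then reduces to observing $\nu w_{0,j}+\zeta$, where $\zeta\sim\mathcal N(0,1)$ and $\nu^2=\|x_j\|^2/\Delta_1\to1.8\log(1/\rho)$. Under the alternative, the likelihood ratio is at most $e^{\nu^2/2+\nu|\zeta|}$. It exceeds $\rho^{-0.95}$ with probability at most $\pi_\rho+o(1)$, where $\pi_\rho\to0$ as $\rho\to0$. Hence
$$\mathbb P(j\in\hat{\mathcal S}''\cap\mathcal S)\le\rho\big(\pi_\rho+o(1)\big)+2\rho^{0.05}\,\mathbb P(j\in\hat{\mathcal S}'').$$
Summing over $j$ gives $\mathbb E|\hat{\mathcal S}''\cap\mathcal S|\le(\pi_\rho+16\rho^{0.05}/\varepsilon+o(1))k$. Whp, $F\le\varepsilon/2+4|\hat{\mathcal S}''\cap\mathcal S|/k$. This proves the second claim for small $\rho$.

**The knockoffs.** Both constructions give $s_j=1$ to the independent variables $x_j$. Testing $\operatorname{diag}(s)\preceq2\Sigma$ on differences shows that every feasible $s$ is $O(\kappa^2)$ on the cluster. So whp all cluster columns and their knockoffs lie within distance $O(\kappa)$ of $f$.

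We claim that $0.31\le s_z\le1$ for both constructions. For SDP knockoffs, the choice $\tilde z=e$, with the cluster copied, is feasible and has $s_z=1$. So any optimum has $s_z\ge1-O(N\kappa^2)$.

For ME knockoffs, $s$ is the unique maximizer of $\sum_j\log s_j+\log\det E$, where $E=2\Sigma-\operatorname{diag}(s)$. It satisfies $1/s_j=(E^{-1})_{jj}$. Exchanging $h_+$ with $h_-$ and negating $z$ preserves $\Sigma$, so $s_{h_+}=s_{h_-}=:2\kappa^4t$. Then $E$ preserves the span of the coordinate directions $z$ and $(h_+-h_-)/\sqrt2$, and acts there as
$$\begin{pmatrix}2-s_z&2\sqrt2\,\kappa^2\\2\sqrt2\,\kappa^2&2\kappa^4(4-t)\end{pmatrix}.$$
Put $D_0=(2-s_z)(4-t)-4$. The stationarity conditions for $z$ and $h_+$ give $D_0=s_z(4-t)$ and $t(2-s_z)\le2D_0$. The first implies $s_z<1$, $t=(2-4s_z)/(1-s_z)$ and $D_0=2s_z/(1-s_z)$. The second then reads $2s_z^2-7s_z+2\le0$. So $s_z\ge(7-\sqrt{33})/4>0.31$.

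**dKO.** Let $H$ have the columns $x_j,\tilde x_j$ $(j\le n)$, $z$, $\tilde z$ and $f$. They are independent, except that $z$ and $\tilde z$ have correlation $1-s_z\in[0,0.69]$. After whitening this pair, (5) with $k'=\lfloor c_\alpha N\rfloor$ gives, whp,
$$\|v\|\le C_\alpha\big(\|Hv\|+\|v\|_1/\sqrt N\big)\qquad\text{for all }v.\tag{A1}$$
Gaussian regression gives
$$A(z+e)=\frac A{2-s_z}(z+\tilde z)+\xi_1,$$
where $\xi_1$ is independent of $H$ and has entries of variance $\big(2-\frac2{2-s_z}\big)\Delta_1\le0.82\Delta_1$. The knockoff has thus reduced the noise by a constant factor.

Take $\lambda=0.99\alpha$ and $Z_{\rm th}=0.005$. Let $\theta^*$ equal $0.01w_{0,j}$ on $x_j$, equal $A/(2-s_z)$ on $z$ and $\tilde z$, and vanish elsewhere. Let $J$ be its support. Its residual is
$$r^*=\xi_0+\xi_1+0.99\sum_{j\le n}w_{0,j}x_j .$$
Since $\rho/\Delta_1\to0$ as $\rho\to0$, for small $\rho$ we have whp
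$$\|r^*\|^2/N\le V:=\tfrac56\alpha\Delta_1=\frac{\alpha^2}{2.16\log(1/\rho)} .$$

Write $H^\top r^*=\psi+d$. Here $\psi=\lambda\operatorname{sign}(\theta^*)$ on $J$, and outside $J$ the vector $\psi$ is $H^\top r^*$ clipped to $[-0.98\alpha,0.98\alpha]$. Given $w_0$, the columns outside $J$ are independent of $r^*$. On the event above, each therefore contributes at most
$$V\exp\big(-(0.98\alpha)^2/(2V)\big)\le V\rho$$
to the expectation of $\|d\|^2$. Each relevant $x_j$ contributes at most $V+o(1)$, as one sees by separating its own term from $r^*$. The columns $z$ and $\tilde z$ contribute $O(1)$. So the expectation of $\|d\|^2$, restricted to an event of probability $1-o(1)$, is at most $3Vk+o(N)$.

Let $\bar\theta$ be obtained from $\hat\theta$ by moving the sum of the coefficients of the cluster and its knockoffs onto $f$. Put $v=\bar\theta-\theta^*$ and $W=\|\hat\theta\|_1-\|\bar\theta\|_1\ge0$. Whp $\|\hat\theta\|_1\le\|y\|^2/(2\lambda)=O(N)$, so this move changes the squared loss by $O(N^{3/2}\kappa)=o(1)$. Comparing the cost at $\hat\theta$ and at $\theta^*$ gives
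$$\tfrac12\|Hv\|^2+\lambda W+0.01\alpha\|v_{J^c}\|_1\le\|d\|\,\|v\|+o(1).\tag{A2}$$
In particular, $\|v\|_1\le(\sqrt{|J|}+100\|d\|/\alpha)\|v\|+o(1)$.

Suppose first that $\|d\|^2\le c_\alpha N$ for a sufficiently small $c_\alpha$. For small $\rho$, the $\ell_1$ term in (A1) is then at most $\|v\|/2+o(1)$. Combining (A1) and (A2) gives $\|v\|^2+W\le C_\alpha(\|d\|^2+1)$.

An error at $x_j$ requires $|v_{x_j}|+|v_{\tilde x_j}|\ge0.005$. At most $(W+|v_f|)/0.005$ cluster variables are selected. Therefore
$$|\hat{\mathcal S}_{\rm KO}\triangle\mathcal S|\le C_\alpha(\|d\|^2+1).$$
If $\|d\|^2>c_\alpha N$, the same bound is trivial.

Taking expectations and using (1), we obtain $\mathbb E|\hat{\mathcal S}_{\rm dKO}\triangle\mathcal S|\le C_\alpha Vk+o(N)$. Since $V\to0$ as $\rho\to0$, the first claim follows. ∎
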